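# Denoising by Sparse Approximation in Deterministic Incoherent Frames: Exact Limits at Every SNR for Unimodal Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $x\in\mathbb R^N$ is built from $K$ randomly chosen vectors of a fixed real unit-norm $M$-element frame and is observed in white Gaussian noise. Its coefficients are i.i.d. with a symmetric unimodal density of finite variance, such as the Gaussian. We determine the mutual information between signal and observation up to $o(N)$, at every fixed signal-to-noise ratio, when $M/N\to\infty$ and $N^{-1}\log\binom MK$ has any finite positive limit. The frame needs only an upper frame bound $O(M/N)$ and coherence $o(1/\log(M/N))$. The coherence condition cannot be relaxed to $c/\log(M/N)$ for any $c>0$.

When the frame is also asymptotically tight, the limit does not depend on the frame, and no unit-norm frame exceeds it. For these frames we obtain, outside a countable set of SNRs, the exact mean-squared errors of optimal $K$-term approximation and of the Bayes estimator. The formulas locate the critical SNRs at which these errors jump.

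**Keywords:** coherence, critical SNR, denoising, Fisher information, Grassmannian frames, mutual information, rate–distortion, sparse approximation, universality

## 1 Introduction

### 1.1 Denoising with a Fixed Frame

Let $\Phi=\{\varphi_i\}_{i=1}^M$ be unit vectors in $\mathbb R^N$, and let $\Sigma_K$ be the union of the $J=\binom MK$ subspaces spanned by $K$ of them. We observe

$$y=x+d,\qquad x=\sqrt{N/K}\,\sum_{i\in S}a_i\varphi_i,\qquad d\sim\mathcal N(0,\sigma^2I_N).\tag{1}$$

Here $S$ is a uniformly random $K$-element set, the $a_i$ are i.i.d. with density $q$, and all of these are independent. Throughout, **$q$ is even, is nonincreasing on $[0,\infty)$, and has variance one**. The SNR is $\gamma=1/\sigma^2$. Denoising by sparse approximation returns

$$\hat x\in\operatorname*{argmin}_{z\in\Sigma_K}\|y-z\|.$$

Fletcher, Rangan, Goyal and Ramchandran [1] sought to describe the error of $\hat x$ through $(N,M,K)$ and the SNR alone. They simulated Grassmannian frames, bounded the error by a rate–distortion argument under an unbiasedness assumption, and derived an approximate critical SNR for random frames. This leaves open whether a given deterministic frame has an error curve and a critical SNR that ignore its fine structure.

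We show that it does, for model (1) and highly redundant tight frames of small coherence. The results

(a) use no randomness or symmetry of the frame;

(b) place no upper limit on the SNR or on the rate $N^{-1}\log J$, as long as both stay fixed; and

(c) cover the best possible estimator as well as $\hat x$.

### 1.2 Connections to Source Coding

One way to describe $y$ is to list the positions of the large coefficients and to treat everything else as Gaussian noise. This two-part description bounds the entropy of $y$ from above in any frame. Our main theorem says that in an incoherent frame the best such description is asymptotically optimal.

The difficulty is to exclude coincidences. In a structured frame, a typical sparse signal might lie close to many others with unrelated supports. This would happen, for example, if the frame generated a coarse lattice and the coefficients were integers. Such coincidences favor particular nonzero coefficient values. We prove an inequality (Lemma 4) that a decreasing coefficient density cannot satisfy if any value is favored in this way.

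The argument does not cover coefficients of constant magnitude. We also do not treat bounded redundancy, exact support recovery, or efficient computation.

### 1.3 Related Work

For i.i.d. Gaussian matrices, Reeves and Pfister [2] and Barbier *et al.* [3] found the limiting mutual information when $K$, $M$ and $N$ are proportional. With $K/M\to0$, sharp thresholds were proved by Joseph and Barron [4] and by Reeves, Xu and Zadik [5]. These proofs average over the matrix.

For a fixed incoherent frame and a random support, Tropp [6] and Candès and Plan [7] give guarantees when $K$ is at most a small multiple of $N/\log M$. Monajemi *et al.* [8] observed that many deterministic frames share the Gaussian phase transitions of $\ell_1$ minimization. Universality has since been proved for convex programs and first-order iterations [9, 10, 11]. Those results concern particular algorithms. The survey of Maleki *et al.* [12] asks whether information-theoretic limits are also universal over structured designs. We answer this question for model (1) with growing redundancy.

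Several ideas in the proofs are borrowed. The interpolation follows the Hamilton–Jacobi viewpoint of Mourrat [13]. Lemma 2 uses Marton's transportation method [14]. Lemma 3 adapts the dense model argument of Green and Tao [15] and Gowers [16], together with Maurey's sampling method [17] and the selection bound of Russo and Zou [18]. The passage from approximation error to estimation error uses a variational view of least squares as in Chatterjee [19].

### 1.4 Preview of Results

Let $R=\lim N^{-1}\log J$, with natural logarithms. For $\tau\in[0,\infty]$ and $a\sim q$, put

$$\theta(\tau)=\Pr(|a|>\tau),\qquad v(\tau)=\mathbf E\big[a^2 1_{\{|a|\le\tau\}}\big],$$

$$\Psi(\tau)=R\,\theta(\tau)+\tfrac12\log\big(1+\gamma v(\tau)\big).\tag{2}$$

Write $\Psi_*,\theta_*,v_*$ for the values at a minimizer, and set $D_*=e^{-2R(1-\theta_*)}$. For tight frames satisfying (A1) and (A2) below, $I(x;y)/N\to\Psi_*$. Whenever $v_*$ is unique,

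$$\frac1N\mathbf E\|x-\hat x\|^2\to\sigma^2(1-D_*)+D_*v_*,\qquad \frac1N\mathbf E\big\|x-\mathbf E[x|y]\big\|^2\to\frac{\sigma^2v_*}{\sigma^2+v_*}.$$

For Gaussian coefficients and $R=3$, numerical evaluation of (2) shows a jump near 23.8 dB:

| | $\theta_*$ | MSE of $\hat x$ | Minimum MSE |
|---|---|---|---|
| just below the jump | 0.03 | $1.58\,\sigma^2$ | $1.00\,\sigma^2$ |
| just above the jump | 0.85 | $0.76\,\sigma^2$ | $0.30\,\sigma^2$ |

Section 2 gives the two-part upper bound. Section 3 states that it is attained and that the coherence condition is sharp. Section 4 gives the denoising errors.

## 2 Preliminary Computations

Set $\rho=M/N$, $L=\log\rho$, $G_{ij}=\langle\varphi_i,\varphi_j\rangle$ and $\mu=\max_{i\ne j}|G_{ij}|$. A prime on a vector or matrix denotes the transpose. We consider sequences with $N\to\infty$ under the following assumptions.

**(A1)** $\rho\to\infty$ and $KL/N\to R\in(0,\infty)$.

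**(A2)** $\mu L\to0$, and $\sum_i\varphi_i\varphi_i'\preceq B\rho I$ for a constant $B$.

The frames are *asymptotically tight* if $B$ can be replaced by $1+o(1)$. Under (A1), $K=o(N)$, $\log(M/K)=L+O(\log L)$, and $\log J=NR+o(N)$. Under both assumptions, the Welch bound gives $L=o(\sqrt N)$, so $K\to\infty$.

Real equiangular tight frames and unions of real mutually unbiased bases satisfy (A2). So, with probability tending to one, do independent uniform unit vectors when $\rho\to\infty$ and $\log M=o(N^{1/3})$.

Let $g$ denote a standard Gaussian vector independent of all signals. For $X$ with finite second moment, define $\mathcal I(X)=h(X+g)-h(g)$. Thus $I(x;y)=\mathcal I(x/\sigma)$. Discrete entropy is denoted by $H$.

**Lemma 1**

*(a) $\mathcal I(X)\le\frac12\log\det(I+\mathbf EXX')$. If $V$ is independent of $X$, then $\mathcal I(X+V)\ge\mathcal I(X)$. If $V$ is discrete, with any dependence on $X$, then $\mathcal I(X+V)\le\mathcal I(X)+H(V)$.*

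*(b) The function $\psi_X(z)=\big(-2\log\mathbf Ee^{-\|z-X\|^2/2}\big)^{1/2}$ is 1-Lipschitz, and for any coupling of $X$ and $\tilde X$,*

$$\Big|\sqrt{N+2\mathcal I(X)}-\sqrt{N+2\mathcal I(\tilde X)}\Big|\le\big(\mathbf E\|X-\tilde X\|^2\big)^{1/2}.$$

*(c) If $V\in\mathbb Z^m$ and $\mathbf E\|V\|_1\le k$, then $H(V)\le k\log\big(2e(1+m/k)\big)$.*

*Proof:* Part (a) is standard. Part (c) follows because the geometric law maximizes entropy for a given mean, and each nonzero sign costs at most $\log2$.

Part (b) is a form of the Wasserstein continuity of Polyanskiy and Wu [20]. The gradient of $\psi_X^2/2$ is $\mathbf E[z-X\mid X+g=z]$. Under the same conditioning, $e^{\|z-X\|^2/2}$ has mean $e^{\psi_X(z)^2/2}$. Jensen's inequality therefore gives $\|\nabla\psi_X\|\le1$. Also,

$$\mathbf E\,\psi_X(\tilde X+g)^2=N+2\mathcal I(\tilde X)+2\,\mathrm{KL}(\tilde X+g\,\|\,X+g).\tag{3}$$

Apply the triangle inequality in $L^2$, then exchange $X$ and $\tilde X$. ∎

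Choose thresholds $\tau_1,\dots,\tau_M$. Split $x=x_s+x_w$, where the *strong* part $x_s$ collects the terms with $|a_i|>\tau_i$. Round the coefficients of $x_s/\sigma$ to the nearest integers. Given $S$, the rounding errors are independent and symmetric, so the squared error has mean at most $K$.

The set of strong positions has entropy at most $\frac KM\sum_i\theta(\tau_i)\log\frac MK+O(K)$. The rounded values add $O(K\log L)$, since they are determined by $K$ integers of second moment $O(L)$. Under (A1) alone, Lemma 1 therefore gives, uniformly in the thresholds,

$$I(x;y)\le\frac R\rho\sum_i\theta(\tau_i)+\mathcal I(x_w/\sigma)+o(N).\tag{4}$$

Since $\mathbf Ex_wx_w'=\rho^{-1}\sum_iv(\tau_i)\varphi_i\varphi_i'$, we obtain $I(x;y)\le\mathcal V_\Phi+o(N)$, where

$$\mathcal V_\Phi=\min_{\tau\in[0,\infty]^M}\left\{\frac R\rho\sum_i\theta(\tau_i)+\frac12\log\det\Big(I+\frac\gamma\rho\sum_iv(\tau_i)\varphi_i\varphi_i'\Big)\right\}.\tag{5}$$

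## 3 Information Analysis

### 3.1 Optimality of the Two-Part Description

**Theorem 1** *Consider model (1), with $q$ symmetric and unimodal, under (A1) and (A2). For every fixed $\gamma>0$,*

$$I(x;y)=\mathcal V_\Phi+o(N).$$

*Proof:* See Appendix A.

The frame enters (5) only through weighted frame operators. For tight frames even this dependence disappears.

**Corollary 1** *Under (A1), every sequence of unit-norm frames has $\limsup I(x;y)/N\le\Psi_*$. If the frames also satisfy (A2) and are asymptotically tight, then $I(x;y)/N\to\Psi_*$.*

*Proof:* Equal thresholds and concavity of the logarithm give $\mathcal V_\Phi\le N\Psi_*$.

For the converse, suppose $\sum_i\varphi_i\varphi_i'\preceq B_N\rho I$ with $1\le B_N\to1$. Let $e_k$ be orthonormal eigenvectors of the matrix in (5). The weights $\langle e_k,\varphi_i\rangle^2/(B_N\rho)$ sum to at most one over $i$, and to $1/(B_N\rho)$ over $k$. Applying Jensen's inequality to each eigenvalue bounds the log-determinant below by $(B_N\rho)^{-1}\sum_i\log(1+\gamma v(\tau_i))$. Hence $\mathcal V_\Phi\ge N\Psi_*/B_N$. ∎

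### 3.2 Sharpness of the Coherence Condition

**Theorem 2** *For every $c>0$ there are unit-norm tight frames with $\rho\to\infty$ and $\mu L\to c$ such that, for every $R$, $\gamma$ and $q$ as above and $K=\lfloor RN/L\rfloor$,*

$$\limsup I(x;y)/N<\Psi_*=\mathcal V_\Phi/N.$$

*Proof:* See Appendix B.

## 4 Large Tight Frame Analysis

### 4.1 Exact MSE

The function $\gamma\mapsto\Psi_*$ is concave. By the envelope theorem, it is differentiable exactly when all minimizers of (2) give the same $v_*$. This holds outside a countable set of SNRs, and then $\theta_*$ is also unique.

**Theorem 3** *Consider model (1), with $q$ symmetric and unimodal, for asymptotically tight frames satisfying (A1) and (A2). For every fixed $\gamma>0$,*

$$\frac1N\mathbf E\|y-\hat x\|^2\to\sigma^2e^{2(\Psi_*-R)}=D_*(\sigma^2+v_*).\tag{6}$$

*If $v_*$ is unique, then also*

$$\frac1N\mathbf E\|x-\hat x\|^2\to\sigma^2(1-D_*)+D_*v_*,\tag{7}$$

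$$\frac1N\mathbf E\big\|x-\mathbf E[x|y]\big\|^2\to\frac{\sigma^2v_*}{\sigma^2+v_*}.\tag{8}$$

*Proof:* See Appendix C.

As $\sigma\to\infty$, we have $\theta_*\to0$, and the limit in (7) divided by $\sigma^2$ tends to $1-e^{-2R}$. This is the limiting value of the bound in [1, eq. (12)], which assumes that $\hat x$ is unbiased. The example in Section 1.4 shows that at finite SNR the true error can exceed that bound, and even the noise level.

### 4.2 Critical SNR

Where $q(\tau)>0$, the derivative of $\Psi$ has the sign of $m(\tau)-\sigma^2$, with $m(\tau)=\tau^2/(2R)-v(\tau)$. The function $m$ decreases where $2R\tau q(\tau)>1$.

For Gaussian coefficients, the maximum of $\tau q(\tau)$ is $(2\pi e)^{-1/2}$. If $R\le\sqrt{\pi e/2}\approx2.07$, the minimizer is therefore unique and continuous in $\sigma$. For larger $R$, no minimizer lies in the open interval where $m$ decreases. Yet the minimizers move from $0$ to $\infty$ as $\sigma$ grows, so they jump across that interval at a critical SNR.

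In the present scaling, the critical SNR proposed in [1] is $e^{2R}-1$. It is the point where the two extreme descriptions tie, $\Psi(0)=\Psi(\infty)$. For $R=3$ it equals 26.0 dB. For Gaussian coefficients, the intermediate thresholds move the transition to about 23.8 dB.

## A Proof of Theorem 1

Only the lower bound remains. We prove four lemmas about an auxiliary Poisson model and then apply them at the minimizer of an interpolating functional. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. Constants may depend on all fixed parameters, but not on $N$.

### A.1 The Auxiliary Model

Fix $A\ge1$ and $\epsilon\in(0,\frac12)$. Fix a bounded even function $f\ge0$ on $[-A,A]$ that is nonincreasing on $[0,A]$. For $u\in[0,1]^M$, put

$$f_i(t)=u_if(t)+\epsilon(2A-|t|),\qquad|t|\le A.$$

Each $f_i$ is bounded away from zero and strictly decreasing on $[0,A]$.

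Let *atoms* $(i,t)$ form a Poisson process with intensity $\lambda f_i(t)\,dt$, where $\lambda=1/(\rho L)$. Let $n_i$ count the atoms with index $i$. Then $\mathbf En_i\le\beta\lambda$ for a constant $\beta$, and the expected total is $O(K)$. Set

$$X=\sqrt L\sum_{\text{atoms }(i,t)}t\,\varphi_i,\qquad Y=X+Z,$$

where $Z\sim\mathcal N(0,Q)$ is independent of the atoms and $\frac12I\preceq Q\preceq CI$.

Let $p$ be the density of $Y$, and define

$$s=-\nabla\log p(Y),\quad F=-\nabla^2\log p,\quad\bar F=\mathbf EF(Y),\quad\Delta=F(Y)-\bar F,\quad\kappa_i=\varphi_i'\bar F\varphi_i.$$

We write $\bar F_Q$ when the noise covariance varies. The usual Gaussian-channel identities [21, 22] are

$$s=Q^{-1}\mathbf E[Z|Y],\quad\operatorname{Cov}(X|Y)=Q-QF(Y)Q,\quad\mathbf Ess'=\bar F,\quad\mathbf EsY'=I.\tag{9}$$

They imply $F\preceq2I$ and $\bar F\succeq\operatorname{Cov}(Y)^{-1}\succeq cI$. We also use $\nabla_Qh(Y)=\bar F/2$ and

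$$\frac d{d\eta}\operatorname{tr}\bar F_{Q+\eta I}\Big|_{\eta=0}=-\mathbf E\|F(Y)\|_F^2.$$

Lemmas 2–5 concern any sequence of these models satisfying

$$\operatorname{tr}(\bar F_{Q-\eta I}-\bar F_Q)\le C\eta N\qquad(0<\eta\le\tfrac18).\tag{10}$$

Letting $\eta\to0$ shows that then $\mathbf E\|\Delta\|_F^2=O(N)$.

The central object is the log-density along a frame direction,

$$\ell_i(t)=\frac1L\log\frac{p(Y)}{p(Y+t\sqrt L\varphi_i)}.$$

With dots denoting derivatives in $t$, it satisfies

$$\ell_i(0)=0,\qquad\mathbf E\dot\ell_i(0)^2=\kappa_i/L,\qquad\ddot\ell_i\le2,\qquad\mathbf Ee^{-L\ell_i(t)}=1.\tag{11}$$

Mecke's formula [23] states that, for nonnegative or integrable $\Xi$,

$$\mathbf E\sum_{t:\,(i,t)\text{ an atom}}\Xi(Y,n_i,t)=\lambda\,\mathbf E\int f_i(t)\,\Xi(Y+t\sqrt L\varphi_i,\,n_i+1,\,t)\,dt.\tag{12}$$

Put $r_i(z,t)=p(z-t\sqrt L\varphi_i)/p(z)$. A change of variables in (12) gives

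$$\bar\omega_i:=\int f_i(t)\,r_i(Y,t)\,dt=\mathbf E[n_i|Y]/\lambda.\tag{13}$$

### A.2 Curvature Along Frame Directions

**Lemma 2** *Let $\mathcal T$ be a deterministic family of $e^{o(K)}$ symmetric matrices of uniformly bounded operator norm. Then $\mathbf E\max_{T\in\mathcal T}\langle T,\Delta\rangle=o(N)$.*

*Proof:* For a precision matrix $0\prec\Lambda\preceq CI$, the information density of the channel $X\mapsto\Lambda^{1/2}X+g$ is

$$\iota_\Lambda=\tfrac12\psi_{\Lambda^{1/2}X}(\Lambda^{1/2}X+g)^2-\tfrac12\|g\|^2.$$

We first show that, over any family of $n_0=e^{o(K)}$ such channels with arbitrarily coupled noises,

$$\mathbf E\max_\Lambda|\iota_\Lambda-\mathbf E\iota_\Lambda|=o(N).\tag{14}$$

Put $e_\Lambda=\mathbf E[\iota_\Lambda|X]$. By Jensen's inequality, $0\le e_\Lambda\le C(N+\|X\|^2)$. Gaussian concentration for the Lipschitz functions $\psi$ and $\|g\|$ gives

$$\mathbf E\max_\Lambda|\iota_\Lambda-e_\Lambda|=O\big(\sqrt{N\log(2n_0)}\big)=o(N).$$

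Next fix $\delta\in(0,1)$. Let $\mathcal E$ be an event determined by $X$ with probability at least $e^{-\delta^2K}$, and let $X_{\mathcal E}$ have the conditional law. By (3),

$$0\le\mathbf E[e_\Lambda|\mathcal E]-\mathcal I(\Lambda^{1/2}X_{\mathcal E})\le\delta^2K.$$

Round each coefficient $t\sqrt L$ to an adjacent integer, independently and without bias. Let $\mathbf n$ record the number of atoms with each index and rounded value. It has $O(M\sqrt L)$ independent Poisson coordinates with total mean $O(K)$.

Let $\Xi(\mathbf n)$ be 1-Lipschitz for the $\ell_1$ distance. Independent Poisson variables $n,\tilde n$ of mean $b$ satisfy $\mathbf E\cosh(\delta(n-\tilde n))\le e^{2b\delta^2}$. Revealing coordinates one at a time and symmetrizing gives $\mathbf Ee^{\delta(\Xi-\mathbf E\Xi)}\le e^{C\delta^2K}$. Therefore $\mathbf E[\Xi|\mathcal E]-\mathbf E\Xi\le C\delta K$.

By Kantorovich duality, the conditional and unconditional count vectors can be coupled at mean $\ell_1$ distance at most $C\delta K$. By Lemma 1(c), their difference has entropy at most $C\delta N+o(N)$. Under either law, rounding has mean squared error $O(K)$. Lemma 1(a,b) now gives

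$$\big|\mathbf E[e_\Lambda|\mathcal E]-\mathbf Ee_\Lambda\big|\le C\delta N+o(N).$$

Consequently, for large $N$, each of the events $\{\pm(e_\Lambda-\mathbf Ee_\Lambda)>2C\delta N\}$ has probability less than $e^{-\delta^2K}$. A union bound, together with $\mathbf E\|X\|^4=O(N^2)$, proves (14).

We turn to the lemma. Since $\mathbf E\operatorname{tr}\Delta=0$, we may add a common multiple of $I$ and assume $0\preceq T\preceq C_0I$. Put $\tilde T=Q^{-1}TQ^{-1}$, $P=\operatorname{Cov}(X|Y)$ and $\bar P_Q=\mathbf EP$. By (9), $\langle T,\Delta\rangle=\langle\tilde T,\bar P_Q-P\rangle$.

Fix a small $\eta>0$. Supplement $Y$ with an observation of $(\eta\tilde T)^{1/2}X$ in independent standard noise. The pair is equivalent to one observation of precision $\Lambda_T=Q^{-1}+\eta\tilde T$. Lemma 1(a), applied conditionally on $Y$ after centering, gives

$$\mathbf E[\iota_{\Lambda_T}-\iota_{Q^{-1}}\mid Y]\le\tfrac\eta2\langle\tilde T,P\rangle.$$

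The gradient of mutual information with respect to precision is half the mean posterior covariance. That covariance decreases as precision grows, and $\Lambda_T\preceq(Q-C_0\eta I)^{-1}$. Hence

$$\mathbf E[\iota_{\Lambda_T}-\iota_{Q^{-1}}]\ge\tfrac\eta2\langle\tilde T,\bar P_{Q-C_0\eta I}\rangle\ge\tfrac\eta2\langle\tilde T,\bar P_Q\rangle-C\eta^2N.$$

The last step holds because $\bar P_Q-\bar P_{Q-C_0\eta I}$ is positive semidefinite and, by (9) and (10), has trace $O(\eta N)$. Subtracting and using (14) gives $\mathbf E\max_T\langle T,\Delta\rangle\le C\eta N+o(N)$. Let $\eta\to0$. ∎

The next lemma shows that the curvature of $\ell_i$ is essentially constant below level one.

**Lemma 3** *For every $\delta\in(0,1)$,*

$$\frac1M\sum_i\mathbf E\int_{-A}^Af_i(t)\,|\ddot\ell_i(t)-\kappa_i|\,1_{\{\ell_i(t)\le1-\delta\}}\,dt\to0.$$

*Proof:* Put $\Delta_i=\varphi_i'\Delta\varphi_i$. After a change of variables, the expression equals $M^{-1}\mathbf E\sum_i\omega_i|\Delta_i|$, where

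$$\omega_i=\int f_i(t)\,r_i(Y,t)\,1_{\{r_i(Y,t)\le\rho^{1-\delta}\}}\,dt\le\min(\bar\omega_i,\,C\rho^{1-\delta}).$$

*Step 1: discarding rare indices.* Call $i$ *bad* if

$$\rho^{-1}\sum_{j\ne i}\bar\omega_jG_{ij}^2>2\beta B+1.$$

By (13), the left side is the conditional mean of $L\sum_{j\ne i}n_jG_{ij}^2$. This Poisson sum has mean at most $\beta B$ and jumps at most $L\mu^2$. Its moment generating function at $b=1/(L\mu^2)$ is thus at most $e^{2b\beta B}$. Jensen's and Markov's inequalities give $\Pr(i\text{ bad})\le e^{-b}\le\rho^{-4}$ for large $N$.

Also $M^{-1}\sum_i\mathbf E\Delta_i^2\le(B/N)\,\mathbf E\|\Delta\|_F^2=O(1)$. By Cauchy–Schwarz, the bad indices contribute $O(1/\rho)$. From now on, set $\omega_i=0$ for bad $i$.

*Step 2: replacing the weights by bounded ones.* Write $\mathcal S(\zeta)=\rho^{-1}\sum_i\zeta_i\varphi_i\varphi_i'$, and take $\zeta_i=\omega_i\operatorname{sign}\Delta_i$. We must show that $\mathbf E\langle\mathcal S(\zeta),\Delta\rangle=o(N)$.

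Let $\tilde\zeta\in[-\beta,\beta]^M$ minimize the Frobenius norm of $\Gamma=\mathcal S(\zeta-\tilde\zeta)$, and put $\Gamma_i=\varphi_i'\Gamma\varphi_i$. Optimality gives $\langle\Gamma,\mathcal S(\tilde\zeta)\rangle=\beta\rho^{-1}\sum_i|\Gamma_i|$. Hence

$$\|\Gamma\|_F^2\le\rho^{-1}\sum_{i\text{ good}}(\omega_i-\beta)|\Gamma_i|.\tag{15}$$

For good $i$, we have $\rho^{-1}\sum_{j\ne i}|\zeta_j-\tilde\zeta_j|G_{ij}^2\le b_1:=3\beta B+1$. The term $j=i$ contributes $O(\rho^{-\delta})$ to $\Gamma_i$.

Put $\bar\mu=\max(\mu,L^{-2})$ and $m=L/\bar\mu$. Given $Y$, use fresh randomness to draw independent variables $\xi_j$. Each equals $\operatorname{sign}(\zeta_j-\tilde\zeta_j)$ with probability $|\zeta_j-\tilde\zeta_j|/(\rho m)$, and zero otherwise. Define

$$\hat\Gamma_i=\min\Big(b_1,\ \Big|m\sum_{j\ne i}\xi_jG_{ij}^2\Big|\Big).$$

The inner expression is an unbiased estimate of the off-diagonal part of $\Gamma_i$. For good $i$, its conditional variance is at most $b_1m\mu^2\le b_1L\mu$. Thus $\mathbf E\big[\,|\hat\Gamma_i-|\Gamma_i||\ \big|\ Y\big]=o(1)$, uniformly over good $i$. By (13) and (15),

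$$\mathbf E\|\Gamma\|_F^2\le L\,\mathbf E\sum_i(n_i-\beta\lambda)\hat\Gamma_i+o(N).$$

The vector $\hat\Gamma$ is a function of $\xi$, and $\mathbf E\|\xi\|_1\le2\beta N/m$. Lemma 1(c) gives $H(\xi)=O(N\bar\mu)=o(K)$.

Fix $b\in(0,1/b_1)$. For a deterministic $\hat\Gamma\in[0,b_1]^M$, the log moment generating function of $\sum_i(n_i-\beta\lambda)\hat\Gamma_i$ at $b$ is at most $Cb^2K$. The Donsker–Varadhan inequality gives

$$\mathbf E\sum_i(n_i-\beta\lambda)\hat\Gamma_i\le H(\xi)/b+CbK.$$

Since $b$ is arbitrary, $\mathbf E\|\Gamma\|_F^2=o(N)$. By Cauchy–Schwarz, $\mathbf E\langle\Gamma,\Delta\rangle=o(N)$.

*Step 3: bounded weights.* We have $\|\mathcal S(z)\|_F^2=\rho^{-1}z'Wz$, where $W=(G_{ij}^2/\rho)$ is positive semidefinite. Its row sums are at most $B$, and

$$\operatorname{tr}W^2\le N(\rho^{-1}+B\mu^2)=o(K).$$

For fixed $\eta>0$, only $o(K)$ eigenvalues of $W$ exceed $\eta^2$. Choose $e^{o(K)}$ points of $[-\beta,\beta]^M$ whose projections on the corresponding eigenspace form an $\eta\sqrt M$-net of the projected cube. Their images under $\mathcal S$ have operator norm at most $\beta B$. They approximate every $\mathcal S(\tilde\zeta)$ within $C\eta\sqrt N$ in Frobenius norm. Lemma 2 gives $\mathbf E\langle\mathcal S(\tilde\zeta),\Delta\rangle\le C\eta N+o(N)$. Let $\eta\to0$. ∎

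### A.3 Exclusion of Returns

By Lemma 3, $\ell_i$ follows the parabola $\kappa_it^2/2$ until it reaches level one. It might later return below that level along another parabola, which is how the coincidences of Section 1.2 would appear. The next two lemmas rule this out.

**Lemma 4** *Fix $b>0$, and let $c_i(t)$ be $\dot\ell_i(t)/\kappa_i$ clipped to $[-b,b]$. Then*

$$\frac1M\sum_i\mathbf E\,1_{\{n_i=0\}}\int_0^Af_i\,(2c_i\dot\ell_i-\kappa_ic_i^2)\,dt\le\frac1M\sum_i\mathbf E\int_0^Af_i\,t\,\dot\ell_i\,dt+o(1).$$

*Proof:* Put $\tilde s=s-\bar FZ$. By (9), $\mathbf EsZ'=\bar FQ$, so $\mathbf E\tilde s\tilde s'=\bar F-\bar FQ\bar F$. Completing the square shows that every square-integrable random vector $V$ satisfies

$$\mathbf E\big[2\langle\tilde s,V\rangle-V'\bar FV\big]\le\mathbf E\,\tilde s'\bar F^{-1}\tilde s=N-\operatorname{tr}(\bar FQ)=\mathbf E\langle s,X\rangle.\tag{16}$$

Take $V=\sqrt L\sum_{i:\,n_i=1}\hat c_i\varphi_i$, where $\hat c_i$ is $\langle s,\varphi_i\rangle/(\kappa_i\sqrt L)$ clipped to $[-b,b]$. Since $Z$ is independent of the counts, $\mathbf E|\langle\bar FZ,V\rangle|=O(K\sqrt L)=o(N)$.

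For the cross terms in $V'\bar FV$, we use a theorem of Rudelson and Vershynin [24, Theorem 1.5], stated here in an equivalent norm. Let $U$ be symmetric with zero diagonal and columns $U_j$. Let $\Omega$ contain each index independently with probability $\alpha$. With $\|U\|_{\infty\to1}=\max_{\|z\|_\infty\le1}\|Uz\|_1$,

$$\mathbf E\|U_{\Omega\times\Omega}\|_{\infty\to1}\le C\Big(\alpha^2\|U\|_{\infty\to1}+\alpha^{3/2}\sum_j\|U_j\|\Big).$$

Apply this with $U_{ij}=\varphi_i'\bar F\varphi_j$ for $i\ne j$ and $\alpha=\beta\lambda$, coupling so that $\Omega\supseteq\{i:n_i=1\}$. By (A2), $\|U\|_{\infty\to1}\le CM\rho$ and $\|U_j\|^2\le C\rho$. The cross terms therefore have mean absolute value $O(N/\sqrt L)$. Thus (16) becomes

$$\mathbf E\sum_{i:\,n_i=1}\big(2\sqrt L\,\hat c_i\langle s,\varphi_i\rangle-L\kappa_i\hat c_i^2\big)\le\mathbf E\sum_{\text{atoms }(i,t)}t\sqrt L\,\langle s,\varphi_i\rangle+o(N).$$

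Apply (12) to both sides. At the shifted point, $\langle s,\varphi_i\rangle$ becomes $\sqrt L\,\dot\ell_i(t)$, and $L\lambda=N/M$. By symmetry, the two halves of $[-A,A]$ contribute equally. ∎

**Lemma 5** *We have*

$$\frac1M\sum_i\int_{-A}^A\Big(\min\big(1,\kappa_it^2/2\big)-\mathbf E\ell_i(t)\Big)_+dt\to0.$$

*Proof:* By symmetry it suffices to work on $[0,A]$. Let $i$ be uniformly random.

By (11), $t^2-\ell_i(t)$ is convex. With probability tending to one, $|\dot\ell_i(0)|\le1$ and $\ell_i(A+1)\ge-1$. Hence, for a constant $C_1$, the event

$$\mathcal E=\{n_i=0,\ |\dot\ell_i|\le C_1\text{ on }[0,A]\}$$

has probability tending to one. The triples $(\ell_i,\kappa_i,u_i)$ are therefore tight, with the uniform topology on paths.

Let $(\ell,\kappa,u)$ be a subsequential limit, realized almost surely by Skorokhod's theorem. Put $f_\infty(t)=uf(t)+\epsilon(2A-t)$. Then $\kappa>0$ and $\ell$ is Lipschitz. Convexity gives $\dot\ell_i\to\dot\ell$ almost everywhere. The limit has three further properties.

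*(i) $\ell\le1$.* By (12) and (13),

$$\mathbf E\iint f_i(t)f_i(\tilde t)\,e^{L(\ell_i(t)-\ell_i(t-\tilde t))}\,dt\,d\tilde t=\mathbf E\bar\omega_i^2\le\lambda^{-2}\mathbf En_i^2\le CLe^L.$$

By Markov's inequality and uniform convergence, $\ell(t)-\ell(t-\tilde t)\le1$ for $0\le\tilde t\le t\le A$. Take $\tilde t=t$.

*(ii) On each component of $\{\ell<1\}$, $\ell$ is a parabola with second derivative $\kappa$. On the component containing $0$, it is $\kappa t^2/2$.* This follows from Lemma 3 and (11).

*(iii) $\mathbf E\int_0^Af_\infty\,(\dot\ell^2/\kappa-t\dot\ell)\,dt\le0$.* In Lemma 4, choose $b$ so large that there is no clipping on $\mathcal E$. The left integrand is always nonnegative, and on $\mathcal E$ it equals $f_i\dot\ell_i^2/\kappa_i$. On the right, $\dot\ell_i(t)\le\dot\ell_i(0)+2A$, so the complement of $\mathcal E$ contributes at most $o(1)$. Bounded convergence gives (iii).

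Now evaluate the integral in (iii). The integrand vanishes on the component containing $0$. It also vanishes almost everywhere on $\{\ell=1\}$.

Any other component of $\{\ell<1\}$ has endpoints $0<t_1<t_2\le A$, with $\ell(t_1)=1$. On it, $\dot\ell=\kappa(t-t_0)$ for some $t_0>t_1$, and so

$$\dot\ell^2/\kappa-t\dot\ell=-t_0\dot\ell.$$

Integrating by parts, this component contributes

$$t_0\left[f_\infty(t_2-)\big(1-\ell(t_2)\big)+\int_{(t_1,t_2)}(1-\ell)\,d(-f_\infty)\right].$$

This is strictly positive because $f_\infty$ is strictly decreasing. By (iii), almost surely there is no such component. Hence $\ell(t)=\min(1,\kappa t^2/2)$.

Every subsequential limit has this form, so $\ell_i(t)-\min(1,\kappa_it^2/2)\to0$ uniformly in $t$, in probability. The last identity in (11) bounds the mean negative part of $\ell_i(t)$ by $1/L$. The lemma follows by bounded convergence. ∎

### A.4 Proof of the Theorem

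*Reduction.* Replace $S$ by a Poisson number, of mean $RN/L$, of independent uniform indices. The two models can be coupled so that only $o(K)$ terms differ on average. Replace also the coefficient scale $\sqrt{N/K}$ by $\sqrt{L/R}$. By Lemma 1(b), these changes alter the information by $o(N)$.

The vector $x/\sigma$ is now a Poisson sum as in Section A.1. Its intensity is $\lambda f_0$, where $f_0$ is $R$ times the density of $\sqrt{\gamma/R}\,a$.

Put $f=\min(f_0,A)1_{[-A,A]}$. Passing from $f_0$ to $f$ removes an independent summand, so it cannot increase the information. Adding the intensity $\epsilon(2A-|t|)$ changes the information by at most $C_A\sqrt\epsilon N$, by Lemma 1(b). Define

$$z(\tau)=\int_{|t|>\tau}f,\qquad w(\tau)=\int_{|t|\le\tau}t^2f.$$

Let $\mathcal V^A$ be the minimum (5) with $z,w$ in place of $R\theta,\gamma v$. The function $\log\det(I+\cdot)$ is 1-Lipschitz in trace norm on positive semidefinite matrices. Therefore

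$$|\mathcal V^A-\mathcal V_\Phi|\le N\int(1+t^2)(f_0-f)\,dt,$$

and the integral tends to zero as $A\to\infty$.

*Interpolation.* Let each $(u_i,z_i,w_i)$ range over the convex hull of the point $(1,0,0)$ and the curve $\{(0,z(\tau),w(\tau)):0\le\tau\le A\}$. Let $\nu\in[\frac12,2]$. In the auxiliary model, take

$$Q=\nu I+\rho^{-1}\sum_iw_i\varphi_i\varphi_i'.$$

Over this compact parameter set, minimize

$$\mathcal G=h(Y)-h(g)+\frac1\rho\sum_i(z_i+\epsilon u_i)+\frac N\epsilon(\nu-1)^2.$$

Evaluating at $u\equiv1$ and $\nu=1$ shows that

$$\min\mathcal G\le I(x;y)+C_A\sqrt\epsilon N+o(N).\tag{17}$$

Fix a minimizer for each $N$. The derivatives below may be taken under the integral, because $p$ is a Gaussian convolution, $|\log p|$ grows at most quadratically, and $Y$ has all moments.

*The minimizer satisfies (10).* As a function of $\nu$ alone, the entropy $h(\nu)$ is concave, with derivative $\dot h=\frac12\operatorname{tr}\bar F\in(0,N]$. The minimizing $\nu$ therefore lies in $[1-\epsilon/2,1]$. For $\eta\le\frac18$, minimality and the first-order condition give

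$$h(\nu-2\eta)\ge h(\nu)-2\eta\dot h(\nu)-4N\eta^2/\epsilon.$$

By concavity,

$$\dot h(\nu-\eta)\le\frac{h(\nu-\eta)-h(\nu-2\eta)}\eta\le\dot h(\nu)+4N\eta/\epsilon.$$

This is (10), so Lemma 5 applies.

*Almost all $u_i$ vanish.* Differentiating the Poisson intensity and the noise covariance gives

$$\frac{\partial h(Y)}{\partial u_i}=\frac1\rho\int f(t)\,\mathbf E\ell_i(t)\,dt,\qquad\frac{\partial h(Y)}{\partial w_i}=\frac{\kappa_i}{2\rho}.$$

If $u_i>0$, the direction $(-1,z(\tau),w(\tau))$ is feasible for every $\tau$. Take $\tau=\min(A,\sqrt{2/\kappa_i})$. The directional derivative of $\mathcal G$ is nonnegative, which says that

$$\int f(t)\Big(\min\big(1,\kappa_it^2/2\big)-\mathbf E\ell_i(t)\Big)\,dt\ge\epsilon.$$

By Lemma 5, this holds for only $o(M)$ indices. Thus $\sum_iu_i=o(M)$.

*Conclusion.* Since $h(Y)\ge h(Z)$ and $\nu\le1$,

$$\min\mathcal G\ge\frac N2\log\nu+\frac12\log\det\Big(I+\frac1\rho\sum_iw_i\varphi_i\varphi_i'\Big)+\frac1\rho\sum_iz_i.$$

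Adding $u_iz(0)$ to each $z_i$ changes the right side by $o(N)$. It also places $(z_i,w_i)$ in the convex hull of the curve $(z(\tau),w(\tau))$. The right side is concave in these pairs, so its minimum is attained with every pair on the curve. Hence

$$\min\mathcal G\ge\mathcal V^A-\epsilon N-o(N).$$

Combine this with (17). Let $N\to\infty$, then $\epsilon\to0$, then $A\to\infty$. ∎

## B Proof of Theorem 2

Let $b$ run through the powers of two, and put $\rho=\lceil e^{cb}\rceil$. Index the $N=b^\rho$ coordinates by $\mathbb F_b^\rho$. On each line parallel to a coordinate axis, place the $b$ columns of a normalized $b\times b$ Hadamard matrix. Each of the $\rho$ axis directions gives an orthonormal basis, so the union is a tight frame. Distinct lines share at most one point. Thus $\mu=1/b$ and $\mu L\to c$. The proof of Corollary 1 gives $\mathcal V_\Phi=N\Psi_*$.

Use (4) with all thresholds equal to a minimizer $\tau_*$ of $\Psi$. Since $\Psi$ is strictly decreasing near zero, $v_*>0$.

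The number of selected frame vectors that touch a given coordinate is hypergeometric, with mean $Kb/N\to R/c$. It converges to a Poisson variable $n$ of mean $R/c$. Each coordinate of $x_w$ therefore converges, in law and in second moment, to

$$\xi=\sqrt{c/R}\,\sum_{k=1}^na_k1_{\{|a_k|\le\tau_*\}}.$$

This variable has variance $v_*>0$ and an atom at zero, so it is not Gaussian. Subadditivity of entropy and the one-dimensional case of Lemma 1(b) give

$$\limsup\mathcal I(x_w/\sigma)/N\le\mathcal I(\xi/\sigma)<\tfrac12\log(1+\gamma v_*).$$

Substituting in (4) completes the proof. ∎

## C Proof of Theorem 3

We use Talagrand's inequality [25]: a random vector $U$ can be coupled with $\tilde U\sim\mathcal N(0,VI)$ so that $\mathbf E\|U-\tilde U\|^2\le2V\,\mathrm{KL}(U\|\tilde U)$.

The following lemma approximates white noise in small successive steps. A similar strategy is used for Gaussian dictionaries in [26].

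**Lemma 6** *For the frames of Theorem 3, if $kL/N\to r\in(0,\infty)$, then*

$$\limsup N^{-1}\mathbf E\operatorname{dist}(g,\Sigma_k)^2\le e^{-2r}.$$

*Proof:* Let $U_1,U_2,\dots$ be independent and uniform on $\{\pm\varphi_i\}$. Put

$$b=\sqrt{2L},\qquad Y_j=g+b\sum_{l\le j}U_l,\qquad V_j=1+2jL/N.$$

Then $h(Y_j)-h(Y_{j-1})=I(U_j;Y_j)$. Fix $\delta\in(0,1)$ and consider the event $\langle Y_j,U\rangle\ge(1-\delta)b$. All estimates below are uniform in $j\le k$.

If $U=U_j$, the event has probability tending to one, because $\mathbf E\langle Y_{j-1},U_j\rangle^2=O(1)$.

Suppose instead that $U$ is an independent copy. Some $U_l$ equals $\pm U$ with probability at most $k/M\le e^{-L}$. Omit such terms. At any $t=O(\sqrt L)$, the remaining inner product has moment generating function at most $\exp\big((1+o(1))t^2V_j/2\big)$, by asymptotic tightness and $tb\mu\to0$. The event thus has probability at most

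$$e^{-L}+\exp\big(-((1-\delta)^2-o(1))L/V_j\big).$$

Apply data processing to this event and let $\delta\to0$. This gives $I(U_j;Y_j)\ge(1-o(1))L/V_j$. Summing over $j$ gives $h(Y_k)-h(g)\ge\frac N2\log V_k-o(N)$. Since $\mathbf E\|Y_k\|^2=NV_k$, it follows that $\mathrm{KL}(Y_k\,\|\,\mathcal N(0,V_kI))=o(N)$.

Let $\delta_j^2=N^{-1}\mathbf E\operatorname{dist}(g,\Sigma_j)^2$. Because $Y_k-g\in\Sigma_k$, Talagrand's inequality yields

$$\sqrt{1+2r}\;\delta_{j+k}\le\delta_j+o(1)$$

for every $j$. Apply this $m$ times with $\lfloor k/m\rfloor$ in place of $k$. We obtain $\limsup\delta_k^2\le(1+2r/m)^{-m}$. Let $m\to\infty$. ∎

*Proof of (6):* The lower bound follows the rate–distortion reasoning of [1], applied to $y$ in place of white noise. Condition on the selected subspace, enlarged to dimension $K$ if necessary. Bound the entropies of the two orthogonal components of $y$ by Gaussian entropies:

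$$h(y)\le\log J+\frac K2\log\frac{2\pi e\,\mathbf E\|y\|^2}K+\frac{N-K}2\log\frac{2\pi e\,\mathbf E\|y-\hat x\|^2}{N-K}.$$

The middle term is $o(N)$. By Corollary 1, $h(y)=\frac N2\log(2\pi e\sigma^2)+N\Psi_*+o(N)$. This gives the lower bound in (6).

For the upper bound, split $x=x_s+x_w$ at a minimizing threshold, for which $\theta_*<1$. Corollary 1 and (4) force

$$\mathcal I(x_w/\sigma)\ge\frac N2\log(1+\gamma v_*)-o(N).$$

Thus $x_w+d$ has relative entropy $o(N)$ with respect to $\mathcal N(0,(\sigma^2+v_*)I)$. It can be coupled to that Gaussian with mean squared error $o(N)$.

Fix $0<\delta<1-\theta_*$. With probability tending to one, $x_s$ has at most $(\theta_*+\delta)K$ terms. On this event, approximate $y$ by $x_s$ plus the best approximation of $x_w+d$ with $\lfloor(1-\theta_*-\delta)K\rfloor$ terms. Off this event, use $x$ itself. Lemma 6 gives

$$\limsup N^{-1}\mathbf E\|y-\hat x\|^2\le(\sigma^2+v_*)\,e^{-2R(1-\theta_*-\delta)}.$$

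Let $\delta\to0$.

*Proof of (7):* Write $d=g/b$ with $b=1/\sigma$, and define

$$W_N(b)=\frac1N\mathbf E\max_{z\in\Sigma_K}\big\{2\langle g,z-x\rangle-b\|z-x\|^2\big\}=\frac1b-\frac bN\mathbf E\|y-\hat x\|^2.$$

This function is convex, and $-N^{-1}\mathbf E\|\hat x-x\|^2$ is a subgradient at $b$. With $D(\tau)=e^{-2R(1-\theta(\tau))}$, equation (6) gives

$$W_N(b)\to\max_\tau\Big\{\frac{1-D(\tau)}b-bD(\tau)v(\tau)\Big\}$$

for every $b>0$. The maximizers are the minimizers of $\Psi$. If $v_*$ is unique, the limit is differentiable at $b$, with derivative $-\sigma^2(1-D_*)-D_*v_*$. Subgradients of pointwise convergent convex functions converge at such points, which proves (7).

*Proof of (8):* The function $\gamma\mapsto I(x;y)$ is concave, with derivative $\frac12\mathbf E\|x-\mathbf E[x|y]\|^2$ [21]. When $v_*$ is unique, the limit $\Psi_*$ has derivative $v_*/(2(1+\gamma v_*))$. The same convergence of derivatives proves (8). ∎
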